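\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,xcolor,mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\obj}{\mathsf{Obj}}
\renewcommand{\vec}{\bm}

\title{Discrete Optimal Auctions from One First-Order Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the optimal auction theorem of
Giannakopoulos and Hahn. Bidders have independent single-parameter values with
finite supports, and the seller maximizes a linear combination of revenue and
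welfare, with non-negative weight on revenue. Any rule that maximizes ironed
virtual welfare and breaks ties consistently, together with Myerson's payments,
is dominant-strategy truthful and optimal among Bayesian truthful auctions.
Every optimal dominant-strategy auction is also Bayesian optimal. If the
feasible set is bounded and is given by a totally dual integral system with
integral right-hand side, then some optimal auction is integral.

The proof weights each bid by the quantity that a monopolist with quadratic cost
would supply to it. Perturbing the monopolist's solution in one direction bounds
the objective of every truthful auction. Perturbing it in the opposite direction
shows that the bound is attained. This argument uses no duality, virtual value
formula or convex hull, and the feasible set need not be convex. A substitution
afterwards identifies the weights as the ironed virtual values.
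\end{abstract}

\section{Introduction}

A seller faces bidders whose values are private and drawn independently from
known distributions. Which auction earns the most? Myerson~\cite{Myerson}
answered this for a single item and continuous values. Each bid is replaced by a
\emph{virtual value}, the virtual values are \emph{ironed} to make them
monotone, and the item goes to the largest result, provided that it is
non-negative. Truthful bidding is a dominant strategy in this auction, and the
seller gains nothing by asking only that it be a Bayesian equilibrium.

When auctions are computed or learned from data, values usually come from finite
sets. Giannakopoulos and Hahn~\cite{GH} treat this case for convex feasibility
constraints and for objectives that mix revenue with welfare. Their main theorem
describes an optimal auction, compares the two notions of truthfulness, and
gives a condition under which fractional allocations are unnecessary. They prove
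it through a chain of dual linear programs, linear systems for the ironing
multipliers, and a KKT formulation. Our aim is to derive it from the first-order
condition of a single-bidder problem.

\subsection{Related Work}

Early treatments of optimal auctions with finite supports are due to Bergemann
and Pesendorfer~\cite{BP}, Elkind~\cite{Elkind}, and Malakhov and
Vohra~\cite{MV}. Cai, Devanur and Weinberg~\cite[Sec.~4]{CDW} prove the
single-item theorem by constructing a dual flow and modifying it on each ironed
interval. Goeree and Kushnir~\cite{GK} obtain optimal mechanisms for linear
objectives from support functions and majorization. Gershkov et
al.~\cite{GGKMS} prove an equivalence of Bayesian and dominant-strategy
implementation that preserves all interim utilities.

The shortest earlier proofs that we know follow Myerson's own plan. Abhishek and
Hajek~\cite[Sec.~3]{AH}, extending~\cite{Elkind}, carry it out for finite
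supports and Bayesian truthfulness. Its formulation through revenue curves goes
back to Bulow and Roberts~\cite{BR}; see also \cite[Ch.~3]{Hartline}
and~\cite[Sec.~2]{AFHH}. We take this plan as our point of comparison.

Closest to our method is the known description of ironing as the least-squares
projection of the virtual values onto the monotone functions.
Augias~\cite[Remark~1]{Augias} records it and traces it to Rochet's 1986 thesis,
and Bedard, Goeree and Sun~\cite[Sec.~2.3]{BGS} use a multivariate version. In
statistics this projection is called isotonic regression, and the two relations
in our Lemma~\ref{lem:perturb} are standard properties of
it~\cite[Ch.~1]{RWD}. The single-bidder problem by which we define it is the
monopoly problem of Mussa and Rosen~\cite{MR} with quadratic cost, except that
we allow negative quantities. None of these ingredients is ours. Our
contribution is to take that problem as the starting point and to let its
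first-order condition prove the auction theorem.

\subsection{Our Results}

We prove Theorem~\ref{th:main}, which is the general theorem
of~\cite[Theorem~4.1]{GH} without the assumption that the feasible set is given
by differentiable convex constraints. The single-item
theorem~\cite[Theorem~3.1]{GH} follows in Section~\ref{sec:single}. We make two
conventions explicit. Ties must be broken consistently, as the discussion
in~\cite[Sec.~4.3]{GH} also requires, and a totally dual integral system must
have an integral right-hand side. Appendix~\ref{app} shows that the statement
becomes false if either is dropped.

Like the classical proof, ours uses the payment formula and the monotonicity of
weighted welfare maximization. Between these two steps, the classical proof
\begin{enumerate}
\item[(i)] expresses revenue through virtual values or posted-price revenues;
\item[(ii)] takes the hull of the resulting curve and locates the ironed
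intervals;
\item[(iii)] sums by parts to compare the ironed and the original objective; and
\item[(iv)] checks that the error terms vanish for the proposed auction.
\end{enumerate}
We replace all four by the expansion of one square (Lemma~\ref{lem:perturb}).
It uses only that the seller's objective is linear in the allocation, so the
coefficients of the objective need not be computed. This already gives an
optimal auction, the comparison of the truthfulness notions, and integrality.
Virtual values and hulls enter only because the theorem names them: we match our
weights to that description in Section~\ref{sec:ironing}, by reading off the
coefficients and substituting a step function. The classical proof is itself
short, so the saving over it is smaller than the saving over the duality proofs.

The paper is self-contained, apart from textbook linear programming, which is
used only for the integrality statement.

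\section{Preliminaries}

\subsection{Model and Notation}

There are $n$ bidders with independent values. The value $v_i$ of bidder $i$ has
finite support $V_i\subseteq\R_+$, probability mass function $f_i>0$ and
distribution function $F_i$. Let $\vec V=V_1\times\dots\times V_n$. The feasible
outcomes form an arbitrary non-empty set $\A\subseteq\R_+^n$. An \emph{auction}
$M=(\vec a,\vec p)$ is a pair of maps $\vec a\colon\vec V\to\A$ and
$\vec p\colon\vec V\to\R^n$, which give the allocations and the payments. It is
\emph{integral} if all its allocations are integers. For fixed $\alpha\ge0$ and
$\beta\in\R$, the seller maximizes
\[
\obj(M)=\E\Big[\sum_{i=1}^n\big(\alpha\,p_i(\vec v)+\beta\,v_i\,a_i(\vec v)\big)\Big].
\]
The normalization in~\cite{GH} is $\beta=1-\alpha$.

When one bidder is fixed we drop the index $i$ and list the support as
$t_1<\dots<t_K$. For a function $x$ on the support we write $x(k)$ for $x(t_k)$,
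and $\E[x]=\sum_k f(k)x(k)$. Products of functions are pointwise, and $t$
denotes the function $k\mapsto t_k$.

\subsection{Incentive Compatibility}

A \emph{menu} $(x,p)$ offers a bidder the quantity $x(k)\ge0$ at the price
$p(k)$ for bidding $t_k$. The index $0$ stands for abstaining, with
$x(0)=p(0)=0$. The menu is \emph{truthful} if
\[
t_k\,x(k)-p(k)\ \ge\ t_k\,x(j)-p(j)
\qquad\text{for all } 1\le k\le K,\ 0\le j\le K.
\]
An auction is \emph{dominant-strategy incentive compatible} (DSIC) if the menu
$(a_i(\cdot,\vec v_{-i}),p_i(\cdot,\vec v_{-i}))$ is truthful for all $i$ and
$\vec v_{-i}$. It is \emph{Bayesian incentive compatible} (BIC) if, for all $i$,
the expectation $(A_i,P_i)$ of these menus over $\vec v_{-i}$ is truthful. Both
notions include individual rationality, and DSIC implies BIC. An \emph{optimal
DSIC} or \emph{optimal BIC} auction maximizes $\obj$ in the respective class;
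\emph{optimal} alone means optimal BIC.

\subsection{Payments}

For any real function $x$ on the support, with $x(0)=0$, the discrete Myerson
payments are
\begin{equation}\label{eq:pay}
Cx(k)=\sum_{l=1}^{k}t_l\big(x(l)-x(l-1)\big)
     =t_k\,x(k)-\sum_{l=1}^{k-1}(t_{l+1}-t_l)\,x(l).
\end{equation}
An auction \emph{charges the payments~\eqref{eq:pay}} if
$p_i(\cdot,\vec v_{-i})=Ca_i(\cdot,\vec v_{-i})$ for all $i$ and $\vec v_{-i}$.
The next lemma is standard; compare~\cite[Proposition~1]{AH}.

\begin{lemma}[Payments]\label{lem:pay}
If $(x,p)$ is truthful, then $x$ is non-decreasing and $p\le Cx$. If $x$ is
non-negative and non-decreasing, then $(x,Cx)$ is truthful.
\end{lemma}

\begin{proof}
Truthfulness at $t_k$ gives $p(k)-p(k-1)\le t_k(x(k)-x(k-1))$, and summing gives
$p\le Cx$. For $k\ge2$, truthfulness at $t_{k-1}$ gives
$p(k)-p(k-1)\ge t_{k-1}(x(k)-x(k-1))$, so $x(k)\ge x(k-1)$.

In the menu $(x,Cx)$, a bidder with value $t_k$ who picks option $j$ has utility
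$\sum_{l\le j}(t_k-t_l)(x(l)-x(l-1))$. The terms are non-negative for $l\le k$
and non-positive for $l>k$, so $j=k$ is a best choice.
\end{proof}

\section{Single-Parameter Auction Design: a Perturbation Approach}

We need three definitions from~\cite{GH} to state the theorem.

\begin{definition}[Ironed virtual values]\label{def:iron}
The \emph{generalized virtual values} of a bidder are
\[
\varphi(k)=(\alpha+\beta)\,t_k-\alpha\,(t_{k+1}-t_k)\frac{1-F(k)}{f(k)},
\]
where the last term is zero for $k=K$. Put $F(0)=0$ and
$S_k=\sum_{l\le k}f(l)\varphi(l)$, and let $S$ be the piecewise linear function
through the points $(F(k),S_k)$, $0\le k\le K$. The \emph{ironed} value
$\tilde\varphi(k)$ is the slope, on $[F(k-1),F(k)]$, of the greatest convex
function below $S$.
\end{definition}

\begin{definition}[Consistent maximizer]\label{def:max}
Given weights $w_i\colon V_i\to\R$, put
$\vec w(\vec v)=(w_1(v_1),\dots,w_n(v_n))$. An allocation rule $\vec a$ is a
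\emph{$\vec w$-maximizer} if $\vec a(\vec v)$ maximizes
$\vec w(\vec v)\cdot\vec z$ over $\vec z\in\A$ for every $\vec v$. It is
\emph{consistent} if $a_i(v_i,\vec v_{-i})=a_i(v_i',\vec v_{-i})$ whenever
$w_i(v_i)=w_i(v_i')$.
\end{definition}

Every fixed rule for selecting from the set of tied outcomes is consistent. So
is every rule that looks only at $\vec w(\vec v)$.

\begin{definition}[TDI setting]\label{def:tdi}
The setting is \emph{totally dual integral} (TDI) if
$\A=\{\vec z: G\vec z\le\vec b\}$ with $\vec b$ integral and, for every integral
$\vec c$, the minimum of $\vec\psi\cdot\vec b$ subject to $\vec\psi\ge0$ and
$G^\top\vec\psi=\vec c$ is attained by an integral $\vec\psi$ whenever it is
finite.\footnote{In~\cite{GH} the minimum must be attained for every integral
$\vec c$, which forces $\A$ to be bounded. The system there has one copy of the
constraints for each bid profile. This makes no difference, since the
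minimization splits over the copies.}
\end{definition}

\begin{mdframed}[backgroundcolor=gray!15]
\begin{theorem}[Optimal Single-Parameter Auction]\label{th:main}
For independent values with finite supports, any non-empty
$\A\subseteq\R^n_+$, and any $\alpha\ge0$ and $\beta\in\R$:
\begin{enumerate}
\item\label{pt:int} Suppose that the setting is TDI. If $\A$ is bounded, or more
generally if an optimal auction exists, then some optimal auction is integral.
\item\label{pt:equiv} Every optimal DSIC auction is an optimal BIC auction.
\item\label{pt:opt} Every consistent $\tilde{\vec\varphi}$-maximizer, charging
the payments~\eqref{eq:pay}, is DSIC and is optimal among all BIC auctions. Such
a maximizer exists if $\A$ is compact, and more generally whenever an optimal
auction exists.
\end{enumerate}
\end{theorem}
\end{mdframed}

Sections~\ref{sec:monopoly} and~\ref{sec:welfare} contain the optimality
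argument. The remaining subsections read off the three points.

\subsection{A Monopolist with Quadratic Cost}\label{sec:monopoly}

Fix a bidder. Supplying the quantities $x$ at the prices $Cx$ is worth
\[
L(x)=\E[\alpha\,Cx+\beta\,tx]
\]
to the seller, and $L$ is linear in $x$. Now charge the seller a quadratic
production cost, and let
\begin{equation}\label{eq:w}
w\ \text{ maximize }\ Q(x)=L(x)-\tfrac12\E[x^2]\
\text{ over all non-decreasing } x\in\R^K .
\end{equation}
Negative entries are allowed. A maximizer exists, because the domain is closed,
$Q$ is continuous, and $Q(x)\to-\infty$ as $\|x\|\to\infty$.

\begin{lemma}[Perturbation]\label{lem:perturb}
\leavevmode
\begin{enumerate}
\item[(a)] If $x$ is non-decreasing, then $L(x)\le\E[wx]$.
\item[(b)] If $x(k)=x(k+1)$ whenever $w(k)=w(k+1)$, then $L(x)=\E[wx]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whenever $w+\varepsilon x$ is non-decreasing,
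\[
0\ \ge\ Q(w+\varepsilon x)-Q(w)
 \ =\ \varepsilon\big(L(x)-\E[wx]\big)-\tfrac12\varepsilon^2\,\E[x^2].
\]
In case (a) this applies to all $\varepsilon>0$. In case (b) it applies to all
small $\varepsilon$ of either sign, since equal neighbouring entries of $w$ stay
equal and strict increases stay strict. Divide by $\varepsilon$ and let
$\varepsilon\to0$.
\end{proof}

From now on $L_i$ and $w_i$ denote these objects for bidder $i$. They do not
depend on $\A$.

\subsection{Weighted Welfare Maximization}\label{sec:welfare}

\begin{lemma}[Optimality]\label{lem:opt}
Every BIC auction $M=(\vec a,\vec p)$ satisfies
\begin{equation}\label{eq:bound}
\obj(M)\le\E[\vec w(\vec v)\cdot\vec a(\vec v)].
\end{equation}
A consistent $\vec w$-maximizer that charges the payments~\eqref{eq:pay} is
DSIC, satisfies~\eqref{eq:bound} with equality, and is optimal.
\end{lemma}

\begin{proof}
By independence, Lemma~\ref{lem:pay} (with $\alpha\ge0$) and
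Lemma~\ref{lem:perturb}(a), bidder $i$ contributes
\[
\E[\alpha P_i+\beta\,tA_i]\ \le\ L_i(A_i)\ \le\ \E[w_iA_i]
\ =\ \E[w_i(v_i)\,a_i(\vec v)]
\]
to $\obj(M)$. Summing over $i$ gives~\eqref{eq:bound}.

Now let $\vec a$ be a consistent $\vec w$-maximizer. Fix $i$ and $\vec v_{-i}$,
and put $x=a_i(\cdot,\vec v_{-i})$. The bids $t_k$ and $t_{k+1}$ give weight
vectors that agree outside coordinate $i$. Each of the two chosen outcomes is at
least as good as the other under its own weights. Adding these two inequalities
gives
\[
\big(w_i(k+1)-w_i(k)\big)\big(x(k+1)-x(k)\big)\ge0.
\]
So $x$ does not fall where $w_i$ rises, and by consistency it is constant where
$w_i$ is constant. By Lemma~\ref{lem:pay} the auction is DSIC. By
Lemma~\ref{lem:perturb}(b), the contribution of bidder $i$ given $\vec v_{-i}$
is $L_i(x)=\E[w_ix]$. Averaging over $\vec v_{-i}$ and summing over $i$ gives
equality in~\eqref{eq:bound}. Since $\vec a$ maximizes the right-hand side
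of~\eqref{eq:bound} at every profile, the auction is optimal.
\end{proof}

\subsection{Ironing}\label{sec:ironing}

The first sentence of Point~\ref{pt:opt} follows from Lemma~\ref{lem:opt} once
we identify the weights.

\begin{lemma}\label{lem:same}
For every bidder, $w=\tilde\varphi$.
\end{lemma}

\begin{proof}
By the second form of~\eqref{eq:pay}, the coefficient of $x(k)$ in $L(x)$ is
$f(k)\varphi(k)$. Apply Lemma~\ref{lem:perturb} to the step function $s_k$ that
equals $-1$ on $\{1,\dots,k\}$ and $0$ elsewhere. It gives
\[
H_k:=\sum_{l\le k}f(l)w(l)\ \le\ S_k,
\qquad\text{with equality if } k\in\{0,K\}\text{ or } w(k)<w(k+1).
\]
Thus the piecewise linear function $H$ through the points $(F(k),H_k)$, whose
slopes are $w$, is convex, lies below $S$, and has its endpoints and corners on
the graph of $S$. Its pieces are chords of $S$, so every convex function below
$S$ lies below $H$.
\end{proof}

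\subsection{Dominant-Strategy vs Bayesian Optimality}\label{sec:equiv}

Lemma~\ref{lem:opt} holds for every feasible set. We may therefore apply it to
any non-empty finite $\B\subseteq\A$, where maxima always exist. This gives a
DSIC auction $M_\B$ that is optimal among BIC auctions with outcomes in $\B$.

\begin{proof}[Proof of Point~\ref{pt:equiv}]
Let $M$ be an optimal DSIC auction and $M'$ any BIC auction. The outcomes used
by $M'$ form a finite set $\B$, so $\obj(M)\ge\obj(M_\B)\ge\obj(M')$.
\end{proof}

\begin{proof}[Proof of the existence claim in Point~\ref{pt:opt}]
It suffices that each maximum $\max_{\vec z\in\A}\vec w(\vec v)\cdot\vec z$ is
attained, for then we can choose one maximizer per weight vector. For compact
$\A$ this is clear. Suppose instead that $M=(\vec a,\vec p)$ is optimal. Given
$\vec z\in\A$, put $\B=\vec a(\vec V)\cup\{\vec z\}$. Then
\[
\E\big[\max_{\vec y\in\B}\vec w(\vec v)\cdot\vec y\big]
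=\obj(M_\B)\le\obj(M)\le\E[\vec w(\vec v)\cdot\vec a(\vec v)].
\]
Every profile has positive probability and $\vec a(\vec v)\in\B$. Hence
$\vec w(\vec v)\cdot\vec z\le\vec w(\vec v)\cdot\vec a(\vec v)$ for all
$\vec v$, so $\vec a(\vec v)$ attains the maximum.
\end{proof}

\subsection{Integral Auctions}

\begin{proof}[Proof of Point~\ref{pt:int}]
Every vertex $\vec z$ of $\A$ is integral. This is the theorem of Edmonds and
Giles~\cite{EG}, and we recall its usual proof. The objectives maximized at
$\vec z$ form a full-dimensional cone. That cone contains arbitrarily large
balls, so it contains an integral $\vec c$ together with $\vec c+\vec e_i$ for
every unit coordinate vector $\vec e_i$. By LP duality and
Definition~\ref{def:tdi}, both $\vec c\cdot\vec z$ and
$(\vec c+\vec e_i)\cdot\vec z$ are integers. Hence so is $z_i$.

Under either hypothesis of Point~\ref{pt:int}, Section~\ref{sec:equiv} shows
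that $\vec w(\vec v)\cdot\vec z$ attains its maximum on $\A$. The polyhedron
$\A\subseteq\R^n_+$ contains no line, so a vertex attains it. Choosing the
lexicographically first such vertex gives an integral, consistent
$\vec w$-maximizer, and Lemma~\ref{lem:opt} applies.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{Application: Selling a Single Item}\label{sec:single}

Take $\A=\{\vec z\in\R^n_+:\sum_iz_i\le1\}$, $\alpha=1$ and $\beta=0$.

\begin{corollary}[Optimal Single-Item Auction]
Let the values be independent with finite supports. Give the item to a bidder
with the largest ironed virtual value if that value is non-negative, choosing
among tied bidders by any fixed rule, and keep it otherwise. Charge the winner
the least bid with which they would still win. This deterministic auction is
DSIC and maximizes revenue among all randomized BIC auctions. Every optimal DSIC
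auction is an optimal BIC auction.
\end{corollary}

\begin{proof}
The allocation is a $\tilde{\vec\varphi}$-maximizer that depends only on
$\tilde{\vec\varphi}(\vec v)$, so it is consistent. For a non-decreasing
$0$--$1$ function $x$ whose first $1$ is at $r$, formula~\eqref{eq:pay} gives
$Cx=t_rx$, which is the stated payment. Now apply Theorem~\ref{th:main}.
\end{proof}

Splitting the item among tied bidders in fixed shares is also consistent. With
the payments~\eqref{eq:pay}, it is therefore DSIC and optimal too.

\appendix
\section{The Two Conventions}\label{app}

Nothing in this appendix is used in the proof of Theorem~\ref{th:main}.

\paragraph{Ties cannot be broken separately at each profile.}
Consider revenue maximization with $\A=[0,1]$ and one bidder whose value is
uniform on $\{3,4,9\}$. Then $\varphi=(1,-1,9)$ and $\tilde\varphi=(0,0,9)$, so
both $(1,0,1)$ and $(0,1,1)$ maximize ironed virtual welfare pointwise. The
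first rule is not monotone, so no payments make it truthful. The second posts
the price $4$ and earns $8/3$, whereas the price $3$ earns $3$.

\paragraph{Exactly which tie-breaking rules work.}
For completeness we recover Myerson's pooling condition. A
$\tilde{\vec\varphi}$-maximizer that charges the payments~\eqref{eq:pay} is DSIC
and optimal if and only if every $x=a_i(\cdot,\vec v_{-i})$ is non-decreasing
and has $x(k)=x(k+1)$ whenever $H_k<S_k$. Indeed, DSIC is equivalent to
monotonicity by Lemma~\ref{lem:pay}. By Lemmas~\ref{lem:opt}
and~\ref{lem:same}, the shortfall from the optimum is the sum over $i$ of the
expectation over $\vec v_{-i}$ of
\[
\E[wx]-L(x)=\sum_{k=1}^{K-1}\big(x(k+1)-x(k)\big)(S_k-H_k).
\]
This identity follows by writing $x=x(K)+\sum_{k=1}^{K-1}(x(k+1)-x(k))s_k$. For
monotone $x$ all its terms are non-negative, so the shortfall is zero exactly
when they all vanish.

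\paragraph{The right-hand side must be integral.}
The system $z\le\frac12$, $-z\le0$ has the integral optimal dual solution
$(\max\{c,0\},\max\{-c,0\})$ for every integer $c$. With one bidder whose value
is always $1$, the optimal revenue is $\frac12$. The only integral outcome is
$0$, so no integral auction earns positive revenue.

\end{document}
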